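# The Rise and Fall of Collaboration between Layers: Sharp Dynamics of Co-Correlation in Multilayer Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

*Co-correlation* measures how far successive layers of a network amplify the same directions. Wang, Min and Ruan argued that it increases during the first steps of training a two-layer network, provided that the gradients do not turn much. We determine its trajectory without such a hypothesis. Consider width $m$, initial variance $m^{-1-2q}$ with $q>0$, and a smooth activation $\sigma$. Under gradient descent, co-correlation rises from 0 to 1 along an explicit curve in time of order $m^{-q}$. If $\sigma''(0)\neq0$, it later falls. On linearly separable data this takes time $e^{\Theta(\sqrt m)}$. On generic non-separable data it decays toward 0 on the time scale $\sqrt m$, along a second explicit curve, while the predictor stays asymptotically unchanged. We also prove that the initial steps are strictly monotone for $|q|<1/2$, and that the threshold $1/2$ is sharp. Finally, under gradient flow, we prove the rise at every depth and every cut, including for ReLU networks.

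## 1 Introduction

The sensitivity of a network to input perturbations depends on how strongly each layer amplifies them and on how well the layers line up. Wang, Min and Ruan [19] isolated the second effect as a factor $\varrho\in[0,1]$ of the Dirichlet energy, called co-correlation. They proposed that gradient descent increases it, at a cost in adversarial robustness.

Their main results [19, Theorems 5.3 and 5.5] concern one hidden layer. They write $\dot\varrho=\eta C(t)\varrho$ and bound $C(t)$ below by a main term plus an error of order at most $\max\{m^{-1/2},m^{-q}\}$. They infer $C(t)\ge0$ during an unspecified initial period, in which the error-weighted inputs are taken to stay similar. This does not say how large $\varrho$ becomes or how long it stays large. Even the sign of $C(t)$ is left open once the layers are aligned, because the main term can then be smaller than the error.

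We answer these questions with the same loss, initialization and frozen output layer.

1. **The trajectory.** For smooth two-layer networks we give a formula for $\varrho(t)$ that is uniformly accurate over polynomially or exponentially many steps (Theorem 5.4). It shows that saturation is temporary for activations such as GELU and SiLU, on almost every dataset in dimension at least four (Proposition 5.5).
2. **A sharp range for monotonicity.** We prove strict increase at each of the first $\lfloor10/\eta\rfloor$ steps when $-1/2<q<1/2$. For $q>1/2$, the second step can already decrease $\varrho$ (Theorem 5.6). For ReLU this can happen at every $q>0$ (Proposition 5.7).
3. **Every depth.** With all hidden layers trained by gradient flow, the co-correlation at every cut rises from nearly zero to a constant independent of the width. For smooth activations it rises to $1-o(1)$ (Theorem 5.8).

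## 2 Related Works

### 2.1 Implicit Bias and Alignment of Layers

Ji and Telgarsky [12] prove that the layers of deep linear networks align asymptotically on separable data. For smooth two-layer networks, Chen et al. [6] study initial condensation, and Xu et al. [20] bound the updates outside a low-dimensional subspace. Hu et al. [11] compare early training with a linear model, and Berthier et al. [5] study separated time scales. Demir and Dogan [7] obtain fast alignment between two layers in an idealized teacher–student dynamics.

Kumar and Haupt [14], Bantzis et al. [4], and Rawal and DeWeese [17] study deep networks near the origin. Nyström [16] measures alignment by commutators, and gives conditional decay criteria and examples of non-monotone behaviour. To our knowledge, none of these works determines the co-correlation of a nonlinear network, and [19] is the closest result.

Our proofs borrow several techniques:

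- the perceptron argument for logistic loss, as used in [13];
- the normalized-margin computation of Lyu and Li [15], whose analogue near the origin appears in [4, 14];
- approximate balancedness [3, 12];
- kernel positivity and the counting of sign changes near initialization [2, 9].

### 2.2 Theoretical Investigation of Adversarial Robustness

Dohmatob and Bietti [8] use Dirichlet energy to measure robustness. Frei et al. [10] show that implicit bias can select non-robust ReLU networks. The decomposition in [19] separates the energies of the layers from their co-correlation. We show that training can change these factors by arbitrarily large ratios that cancel.

## 3 Preliminary

### 3.1 General Setting

The data are $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\in[n]$, and $\mu=\frac1n\sum_iy_ix_i$. With $g(z)=1/(1+e^z)$, the cross-entropy loss and the residuals are

$$\mathcal L=\frac1n\sum_i\log\big(1+e^{-y_if(x_i)}\big),\qquad e_i=y_i\,g(y_if(x_i)).$$

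We write $\mathcal L_0(\theta)$ for the loss of the linear predictor $\theta^\top x$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices.

The data, depth, activation, exponent $q$ and input distribution $P_x$ are fixed as $m\to\infty$. Constants $c,C>0$ may depend on them. "With high probability" (w.h.p.) means with probability tending to one.

### 3.2 Neural Networks

A network with $L$ hidden layers of width $m$ is given by

$$h_0=x,\qquad z_\ell=W_\ell h_{\ell-1},\qquad h_\ell=\sigma(z_\ell),\qquad f=a^\top h_L .$$

Put $D_\ell=\operatorname{diag}(\sigma'(z_\ell))$, with $\sigma'(0)=1$ at a kink. The trained parameters are $\Theta=(W_1,\dots,W_L)$. The two-layer models of [19] have $L=1$, and for them we drop the layer index.

### 3.3 Dirichlet Energy and Co-Correlation

The Dirichlet energy of a map $\phi$ with Jacobian $J_\phi$ is $\mathfrak S(\phi)=(\mathbb E_x\|J_\phi\|^2)^{1/2}$, where $x\sim P_x$.

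**Definition 3.1** (Co-correlation [19]). For $k\in[L]$, write $f=\phi_k\circ h_k$. Then

$$\varrho_k=\frac{\mathfrak S(f)}{\big(\mathbb E_x\big[\|J_{\phi_k}(h_k(x))\|^2\,\|J_{h_k}(x)\|^2\big]\big)^{1/2}} .$$

For $L=1$ this gives $\varrho^2=\mathbb E_x\|a^\top DW\|^2/\mathbb E_x\|DW\|^2$ when $\|a\|=1$.

## 4 Measure Co-Correlation by Neuron Averages

Let $L=1$, $\nu=m^{-1/2}$ and $a_r=\nu s_r$ with $s_r=\pm1$. Rescale the $r$-th row of $W$ as $b_r=\sqrt m\,s_rw_r$, and let $\langle\cdot\rangle$ denote the average over $r$. Gradient descent with step size $\eta$ becomes

$$b_r(t+1)=b_r(t)+\frac\eta n\sum_ie_i(t)\,\sigma'\big(\nu s_rb_r(t)^\top x_i\big)\,x_i. \tag{1}$$

Let $p_r(x)=\sigma'(\nu s_rb_r^\top x)\,b_r$, with mean $\bar p(x)$ and covariance $\Sigma(x)$ over $r$. Then $\nabla f=\bar p$ and $(DW)^\top DW=\langle pp^\top\rangle$, so

$$\varrho^2=\frac{\mathbb E_x\|\bar p\|^2}{\mathbb E_x\|\bar p\bar p^\top+\Sigma\|}. \tag{2}$$

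Two effects compete in (2). To leading order all the $b_r$ receive the same update, which builds up $\bar p$. The curvature of $\sigma$ slowly separates the neurons with $s_r=1$ from those with $s_r=-1$, which builds up $\Sigma$.

## 5 On Dynamics of Co-Correlation

The following assumptions hold throughout.

**Assumption 5.1.** The initial weights are independent $N(0,\epsilon^2/m)$, where $\epsilon$ is a fixed positive multiple of $m^{-q}$. Unless stated otherwise, $q>0$. The vector $a$ is independent of the weights, uniform on $\{\pm m^{-1/2}\}^m$, and frozen.

**Assumption 5.2.** The inputs $x_i$ and the distribution $P_x$ lie on the unit sphere.

**Assumption 5.3.** We have $\sigma(z)=\max\{z,\alpha z\}+\chi(z)$, where $\alpha\in[0,1]$, $\chi\in C^2$, $\chi(0)=\chi'(0)=0$, $|\chi''|\le\beta$ and $|\sigma'|\le M$. If $\alpha=1$, we call $\sigma$ *smooth* and put $\kappa=\sigma''(0)$.

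This includes the linear model, tanh, ReLU and leaky ReLU. It also includes GELU, SiLU and centred softplus, all with $\kappa\ne0$, once their argument is rescaled to give slope one at zero. That rescaling multiplies $\eta$ and $\epsilon$ by constants and preserves co-correlation.

### 5.1 Dynamics for Linear and Smooth Two-Layer Models

The data are *separable with margin* $\gamma>0$ if some unit vector $u$ has $y_iu^\top x_i\ge\gamma$ for all $i$. Following [1], they *overlap* if every $u\ne0$ has $y_iu^\top x_i<0$ for some $i$. In that case $\mathcal L_0$ is coercive with positive definite Hessian, so it has a unique minimizer $\theta_*$. This minimizer is nonzero when $\mu\ne0$. Define

$$H(\theta)=\frac1n\sum_iy_i\,g(y_i\theta^\top x_i)\,x_ix_i^\top,\qquad \zeta=\kappa H(\theta_*)\theta_*,$$

$$\Phi(s)=\frac{s}{\sqrt{1+s^2}},\qquad \Psi(s)=\frac{\|\theta_*\|}{\|\theta_*\theta_*^\top+s^2\zeta\zeta^\top\|^{1/2}} .$$

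**Theorem 5.4** (Trajectory of the Co-correlation). *Let $L=1$, let $\sigma$ be smooth, and let $\mu\ne0$. Run gradient descent with any step size $\eta=\eta_m\in(0,1]$. All limits below are in probability.*

*(i) If the data are separable and $\log(1+\eta T_m)=o(\sqrt m)$, then*

$$\max_{0\le t\le T_m}\Big|\varrho(t)-\Phi\Big(\frac{\eta t\|\mu\|}{2\epsilon}\Big)\Big|\to0 .$$

*(ii) This horizon is sharp. Suppose the data are separable, $\kappa\neq0$, and $P_x$ has nonsingular covariance. Then there is $c>0$ such that w.h.p. $\varrho(t)\le1-c$ at some step with $1\le\eta t\le e^{\sqrt m}$.*

*(iii) If the data overlap, then for every $K>0$,*

$$\max_{0\le\eta t\le K\sqrt m}\Big|\varrho(t)-\Phi\Big(\frac{\eta t\|\mu\|}{2\epsilon}\Big)\,\Psi\Big(\frac{\eta t}{\sqrt m}\Big)\Big|\to0 .$$

*Moreover, uniformly for $m^{1/4}\le\eta t\le K\sqrt m$, we have $\mathfrak S(f_t)\to\|\theta_*\|$ and $f_t(x)\to\theta_*^\top x$ uniformly on bounded sets.*

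If $\zeta\ne0$, then $\Psi$ falls from 1 to 0 at rate $1/s$. This is the typical case.

**Proposition 5.5** (Generic Data). *Let $d\ge4$ and $\kappa\ne0$, and fix the labels. For almost every choice of unit inputs, $\mu\ne0$, and the data either are separable or overlap with $\zeta\ne0$.*

The proofs are in Appendices A and B. We record three consequences.

**Property 1.** The rise takes time $\eta t\asymp m^{-q}$. Its shape depends on the data only through $\|\mu\|$.

**Property 2.** For generic data and $\kappa\ne0$, the saturation described in [19, Property 1] ends. The plateau has length $\Theta(\sqrt m)$ on overlapping data and, under the condition on $P_x$ in (ii), length $e^{\Theta(\sqrt m)}$ on separable data.

**Property 3.** Co-correlation alone does not determine robustness, even along one training run. In (iii), with $\zeta\ne0$ and $K$ large, it passes from nearly 1 to nearly 0. Throughout this fall, the adversarial logistic risk at any fixed radius converges to that of $\theta_*^\top x$.

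### 5.2 Dynamics for the Initial Steps

Deciding the sign of a single increment requires a finer expansion. Let $\vartheta_t$ be gradient descent on $\mathcal L_0$ from $\vartheta_0=0$, and let $\xi_t=\eta\sum_{\tau<t}H(\vartheta_\tau)\vartheta_\tau$.

**Theorem 5.6** (Threshold for Monotonicity). *Let $L=1$, let $\sigma$ be smooth, and let $\mu\ne0$. Fix $\eta\in(0,1]$ and put $T=\lfloor10/\eta\rfloor$.*

*(i) If $-1/2<q<1/2$, then w.h.p. $\varrho(0)<\varrho(1)<\dots<\varrho(T)$. For the linear model this holds for every $q>-1/2$.*

*(ii) If $q>1/2$, $\kappa\ne0$ and $P_x$ is uniform on the sphere, then w.h.p. $\varrho(t)<\varrho(1)$ for all $2\le t\le T$.*

*More precisely, for $q>0$ and $1\le t\le T$, w.h.p.*

$$1-\varrho(t)^2=\frac{\epsilon^2}{\|\vartheta_t\|^2}+\frac{\kappa^2}{m}\,\mathbb E_x\Big(\frac{\vartheta_t^\top\xi_t}{\|\vartheta_t\|^2}+\vartheta_t^\top x\Big)^2+o\Big(\epsilon^2+\frac1m\Big). \tag{3}$$

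*For $-1/2<q\le0$ and $0\le t\le T$, w.h.p.*

$$\varrho(t)=\frac{\|\vartheta_t\|+o(1)}{\sqrt{\|\vartheta_t\|^2+\epsilon^2}}. \tag{4}$$

The proof is in Appendix C. Part (i) removes the hypothesis on the trajectory in [19] and specifies the initial period. It also relaxes their condition $q>0$. For $q<0$, formula (4) shows that the increase is only of order $m^{q}$, consistent with the flat curves they report.

### 5.3 Dynamics for ReLU Models

**Proposition 5.7.** *Let $L=1$, and run gradient descent with fixed $\eta\in(0,1]$.*

*(i) For leaky ReLU with slope $\alpha>0$ and data separable with margin $\gamma$, w.h.p. $\varrho(t)\ge\alpha^2\gamma/4$ for all $t\ge1$.*

*(ii) For ReLU, take $n=d=2$, $x_1^\top x_2=-1/2$, $y_1=y_2=1$, and $P_x$ uniform on $\{x_1,x_2\}$. Then, in probability,*

$$\varrho(1)^2\to\frac14,\qquad \varrho(2)^2\to\frac{7}{18+6\sqrt3}<\frac14 .$$

The proof is in Appendix D. Stepwise monotonicity therefore fails for ReLU. The rise itself survives, and it extends to every depth.

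### 5.4 Dynamics for Deep MLP Models

A *generalized gradient* is a convex combination of back-propagated gradients of $\mathcal L$, in which each occurrence of $\sigma'(0)$ may take any value in $[\alpha,1]$. A *gradient flow* is a locally absolutely continuous curve on $[0,\infty)$ for which $-\dot\Theta$ is a generalized gradient almost everywhere. This includes the usual Clarke flow. Put $\Delta(t)=\log2-\mathcal L(\Theta(t))$.

**Theorem 5.8** (Rise at Every Depth). *Let $L\ge1$, and let each $x_i$ belong to the support of $P_x$. If $\alpha=1$, assume $\mu\ne0$. If $\alpha<1$, assume $x_i\ne\pm x_j$ for $i\neq j$. There are $c,C>0$, independent of $m$, such that w.h.p. every gradient flow has times $t_0<t_1<\infty$ with*

$$t_0\le C\epsilon^{2-L},\qquad 0<\Delta(t_0)\le C\epsilon^L,\qquad \Delta(t_1)\ge c,$$

*and the following hold for every $k\in[L]$.*

*(i) $\varrho_k(0)\le m^{-1/2}\log m$.*

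*(ii) $\varrho_k(t)\ge c$ on $[t_0,t_1]$.*

*(iii) If $\sigma$ is smooth, then on $[t_0,t_1]$,*

$$\varrho_k(t)\ge1-C\big(\epsilon^2\Delta(t)^{-2/L}+\Delta(t)^{1/L}\big).$$

*In particular, when $\Delta=\epsilon^{2L/3}$, all the co-correlations are $1-O(\epsilon^{2/3})$.*

The proof is in Appendix E. Part (iii) cannot hold for ReLU. Indeed, take $L=n=1$ and $P_x=\delta_{x_1}$. Initially inactive neurons never move, so $\varrho\le\|Da\|\le1/\sqrt2+o(1)$.

## 6 Conclusion and Limitation

Small initialization produces collaboration between layers at every depth. In smooth two-layer networks, we have determined how fast it forms, when its initial growth is monotone, and, for $\kappa\ne0$, how long it lasts. It can disappear while the predictor stays the same, so it should be read together with the energies of the layers.

**Limitation.** The results are asymptotic in the width, with $n$, $d$ and $L$ fixed. Assumption 5.3 is more specific than the bounded-derivative assumption of [19]. The exact formulas need a smooth activation, and we do not locate the end of the plateau when $\kappa=0$. The deep result concerns gradient flow until the loss has dropped by a constant. We report no experiments.

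## A The Proof of Theorem 5.4

The $b_r(0)$ are independent $N(0,\epsilon^2I)$ vectors, independent of the signs. By Gaussian tails and Chebyshev's inequality, w.h.p.

$$\begin{gathered}\max_r\|b_r(0)\|\le\epsilon\log m,\qquad \langle s\rangle=o(1),\\ \|\langle b(0)\rangle\|+\|\langle sb(0)\rangle\|=o(\epsilon),\qquad \langle b(0)b(0)^\top\rangle=\epsilon^2I+o(\epsilon^2).\end{gathered} \tag{5}$$

Each $o(1)$ factor can be taken to be at most $m^{-1/4}$. We argue deterministically on this event. Define

$$\theta_t=\langle b(t)\rangle,\qquad \delta_r=b_r-\theta,\qquad U_t=\max_{\tau\le t,\,r}\|b_r(\tau)\|,$$

$$G_t=\frac1n\sum_i|e_i(t)|,\qquad \Gamma_t=\eta\sum_{\tau<t}G_\tau\le\eta t .$$

For unit $x$ we have $|f_t(x)|\le MU_t$ and $\|D-I\|\le\beta\nu U_t$. Equation (1) and Taylor's theorem give

$$\begin{gathered}U_t\le U_0+M\Gamma_t,\qquad \|\delta_r(t)-\delta_r(0)\|\le2\beta\nu U_t\Gamma_t,\\ |f_t(x)-\theta_t^\top x|\le\beta\nu U_t^2\|x\|^2\quad(x\in\mathbb R^d).\end{gathered} \tag{6}$$

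Since $W^\top a=\theta$ and $W^\top W=\theta\theta^\top+\langle\delta\delta^\top\rangle$, whenever $\nu U_t=o(1)$ we have

$$\varrho(t)=\frac{\|\theta_t\|}{\|\theta_t\theta_t^\top+\langle\delta(t)\delta(t)^\top\rangle\|^{1/2}}+o(1). \tag{7}$$

**Lemma A.1** (The Rising Curve). *Suppose that, uniformly over a range of steps,*

$$\nu U_t=o(1),\qquad \nu U_t\Gamma_t=o(\epsilon+\|\theta_t\|),\qquad \|\theta_t\|\ge c\min\{\eta t,1\}-\|\theta_0\| .$$

*Then $\varrho(t)=\Phi(\eta t\|\mu\|/(2\epsilon))+o(1)$ uniformly over that range.*

*Proof.* By (5), (6) and Cauchy–Schwarz, $\langle\delta\delta^\top\rangle=\epsilon^2I+o(\epsilon^2+\|\theta_t\|^2)$. So (7) gives $\varrho(t)=\Phi(\|\theta_t\|/\epsilon)+o(1)$.

If $\eta t\ge\sqrt\epsilon$, both $\|\theta_t\|/\epsilon$ and $\eta t\|\mu\|/(2\epsilon)$ tend to infinity, which proves the claim.

If $\eta t\le\sqrt\epsilon$, then $U_t=o(1)$. All residuals so far are $y_i/2+o(1)$ and all slopes are $1+o(1)$. Hence $\theta_t=\eta t(\mu/2+o(1))+o(\epsilon)$. The claim follows because $\Phi'(s)\le1$ and $s\Phi'(s)\le1$. ∎

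**Proof of (i).** Averaging (1) gives

$$\theta_{\tau+1}-\theta_\tau=\frac\eta n\sum_i|e_i|\,d_i\,y_ix_i,$$

where $d_i$ is the average slope on $x_i$. If $\beta\nu U_t\le1/2$, then $d_i\in[1/2,2]$ for $\tau\le t$. Projecting on the separator gives

$$\|\theta_t\|\ge\gamma\Gamma_t/2-\|\theta_0\|. \tag{8}$$

Let $A=2\log(1+\eta T_m)=o(\sqrt m)$. We prove by induction that

$$\Gamma_t\le100(1+A)/\gamma^2\qquad(t\le T_m). \tag{9}$$

Assume (9) at $t-1$. Then $\Gamma_t\le\Gamma_{t-1}+1=o(\sqrt m)$, so $\nu U_t=o(1)$ and (8) holds.

Every real $z$ satisfies $g(z)z\le g(z)A+e^{-A/2}$, because $ze^{-z}\le e^{-z/2}$ for $z\ge0$. Apply this with $z=y_if_\tau(x_i)$ and use (6). For $\tau<t$,

$$\|\theta_{\tau+1}\|^2-\|\theta_\tau\|^2\le4\eta G_\tau(A+\beta\nu U_t^2)+4\eta e^{-A/2}+4\eta^2G_\tau^2 .$$

Summing over $\tau$,

$$\|\theta_t\|^2\le5+4\Gamma_t(1+A+\beta\nu U_t^2).$$

If $\Gamma_t<4/\gamma$, then (9) is immediate. Otherwise $\|\theta_t\|\ge\gamma\Gamma_t/4$ and $\beta\nu U_t^2=o(\Gamma_t)$. Therefore $(\gamma^2/16-o(1))\Gamma_t\le5.25(1+A)$, which proves (9).

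The first two hypotheses of Lemma A.1 follow from (6), (8) and (9). While $\Gamma_t\le1$, the outputs are bounded, so $G_t\ge c$. Hence $\Gamma_t\ge c\min\{\eta t,1\}$, and (8) gives the third hypothesis. ∎

**Proof of (ii).** Fix a small $\omega>0$ with $M^2\omega<1$. Constants in this proof do not depend on $\omega$. Let $t$ be the first step with $\Gamma_t\ge\omega\sqrt m$. Before this step,

$$G_\tau\ge\tfrac12\exp(-M-M^2\omega\sqrt m).$$

So $t$ exists, and $\omega\sqrt m\le\eta t\le e^{\sqrt m}$ for large $m$.

Put $\Gamma=\Gamma_t$. By (6) and (8),

$$U_t\le2M\Gamma,\qquad \nu U_t=O(\omega),\qquad \|\theta_t\|\ge\gamma\Gamma/4,\qquad b_r(\tau)=\theta_\tau+O(\omega\Gamma)\quad(\tau\le t).$$

For the rest of this proof, $o(\cdot)$ refers to $m\to\infty$ followed by $\omega\to0$. Uniformly in $r$, $\tau\le t$ and unit $x$,

$$\sigma'(\nu s_rb_r(\tau)^\top x)=1+\kappa\nu s_r\theta_\tau^\top x+o(\omega).$$

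Sum (1) over time and subtract its average over $r$. This gives

$$b_r(t)=\theta_t+\kappa\nu s_r\xi+o(\omega\Gamma),\qquad \xi=\frac\eta n\sum_{\tau<t}\sum_ie_i(\tau)(\theta_\tau^\top x_i)x_i,$$

with $\nu\|\xi\|=O(\omega\Gamma)$. Put $v(x)=\xi+(\theta_t^\top x)\theta_t$. Then $p_r=\theta_t+\kappa\nu s_rv+o(\omega\Gamma)$, so

$$\bar p=\theta_t+o(\omega\Gamma),\qquad \Sigma=\kappa^2\nu^2vv^\top+o(\omega^2\Gamma^2).$$

Test the matrix in (2) against $\bar p/\|\bar p\|$. The denominator of (2) exceeds the numerator by at least

$$\kappa^2\nu^2\,\mathbb E_x\frac{(\theta_t^\top v)^2}{\|\theta_t\|^2}-o(\omega^2\Gamma^2)\ \ge\ \kappa^2\nu^2\|\theta_t\|^2\operatorname{Var}_x(\theta_t^\top x)-o(\omega^2\Gamma^2).$$

For a sufficiently small fixed $\omega$ and large $m$, this is at least $c\omega^2\Gamma^2$. The denominator is at most $C\Gamma^2$. Thus $1-\varrho(t)^2\ge c\omega^2/C$. ∎

**Proof of (iii).** Put $\Lambda=2\|\theta_*\|+K\|\zeta\|+1$. On the ball of radius $\Lambda$, we have $\lambda I\preceq\nabla^2\mathcal L_0\preceq I/4$ for some $\lambda>0$. Let $\pi_\tau=(1-\eta\lambda)^\tau$.

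We show by induction that $U_t\le\Lambda$ for $\eta\nu t\le K$. Assume $U_{t-1}\le\Lambda$. All estimates below are uniform in $t$ and $\eta$.

*The mean.* For $\tau<t$, (1) and (6) give $\theta_{\tau+1}=\theta_\tau-\eta\nabla\mathcal L_0(\theta_\tau)+O(\eta\nu)$. The exact gradient step contracts by $1-\eta\lambda$, so

$$\|\theta_\tau-\theta_*\|\le\pi_\tau\|\theta_0-\theta_*\|+C\nu(1-\pi_\tau)\qquad(\tau\le t). \tag{10}$$

*The deviations.* Expanding $\sigma'$ in (1) and subtracting the average gives

$$\delta_r(\tau+1)-\delta_r(\tau)=\eta\nu\big[\kappa H(\theta_\tau)(s_rb_r-\langle sb\rangle)+o(1)\big].$$

Write $\delta_r(\tau)=s_r\eta\nu\tau\zeta+v_r(\tau)$. Since $s_r^2=1$, the term that is linear in time cancels from the right-hand side:

$$s_rb_r-\langle sb\rangle=(s_r-\langle s\rangle)\theta_\tau+s_rv_r-\langle sv\rangle .$$

By (10), $\|\kappa H(\theta_\tau)\theta_\tau-\zeta\|\le C\pi_\tau+o(1)$. Therefore $V_\tau=\max_r\|v_r(\tau)\|$ satisfies

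$$V_{\tau+1}\le(1+2|\kappa|\eta\nu)V_\tau+\eta\nu\,(C\pi_\tau+o(1)).$$

Since $\sum_\tau\eta\nu\pi_\tau\le\nu/\lambda$, we obtain

$$V_t\le e^{2|\kappa|K}\big(V_0+C\nu+o(1)\big)=o(1). \tag{11}$$

Thus $\|b_r(t)\|\le2\|\theta_*\|+K\|\zeta\|+o(1)<\Lambda$, which closes the induction.

*The range $\eta t\le m^{1/4}$.* From (10),

$$\|\theta_t\|\ge(1-\pi_t)(\|\theta_*\|-C\nu)-\|\theta_0\|\ge c\min\{\eta t,1\}-\|\theta_0\|.$$

Also $\nu U_t\Gamma_t\le\Lambda m^{-1/4}\min\{\eta t,1\}$. So Lemma A.1 applies, and the factor $\Psi$ is $1-o(1)$.

*The range $\eta t\ge m^{1/4}$.* Here the factor $\Phi$ is $1-o(1)$. By (10) and (11),

$$\theta_t=\theta_*+o(1),\qquad \langle\delta\delta^\top\rangle=(\eta\nu t)^2\zeta\zeta^\top+o(1).$$

Now (7) gives the formula for $\varrho$. The claims about $f_t$ follow from (6) and $\nabla f_t=\theta_t+O(\nu)$. ∎

## B The Proof of Proposition 5.5

Outside a null set, $\mu\ne0$ and any $\min\{n,d\}$ inputs are linearly independent. If $n>d$, we may also assume that the inputs lie in no affine hyperplane.

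If such data do not overlap, some $u\ne0$ has $y_iu^\top x_i\ge0$ for all $i$. At most $d-1$ inputs give equality, and they are independent. A small perturbation of $u$ therefore separates the data strictly.

If they overlap, then $n>d$ and $\theta_*\ne0$. Hence $\theta_*^\top x_i\ne\theta_*^\top x_j$ for some $i,j$. Overlap is an open condition, and $\theta_*$ depends smoothly on the inputs by the implicit function theorem. Since $d\ge4$, there is $v\ne0$ orthogonal to $x_i$, $x_j$ and $\theta_*$.

Move $x_i$ on the sphere with velocity $v$. Put $e_i^*=y_ig(y_i\theta_*^\top x_i)\ne0$ and $Z(\theta)=H(\theta)\theta$. Differentiation gives

$$\dot\theta_*=\frac{e_i^*}n\nabla^2\mathcal L_0(\theta_*)^{-1}v,\qquad \dot\zeta=\frac{\kappa e_i^*}n\big[(\theta_*^\top x_i)v+Bv\big],$$

where $B=J_Z(\theta_*)\nabla^2\mathcal L_0(\theta_*)^{-1}$. The same formula holds for $j$, with the same $B$, so the two derivatives cannot both vanish. Thus $\{\zeta=0\}$ is locally contained in a hypersurface and is a null set. ∎

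## C The Proof of Theorem 5.6

We first prove, for logistic regression, a quantitative form of the acute-angle condition used in [19].

**Lemma C.1.** *We have $0=\|\vartheta_0\|<\|\vartheta_1\|<\dots<\|\vartheta_T\|$.*

*Proof.* Let $\tilde x_t=-\nabla\mathcal L_0(\vartheta_t)$, so $\tilde x_0=\mu/2\ne0$. We have $\tilde x_{t+1}=(I-\eta A_t)\tilde x_t$ for an averaged Hessian $0\preceq A_t\preceq I/4$. Hence

$$\|\tilde x_{t+1}-(1-\eta/8)\tilde x_t\|\le(\eta/8)\|\tilde x_t\|.$$

So $\tilde x_{t+1}\ne0$, and its angle with $\tilde x_t$ is at most $\arcsin(\eta/7)\le0.15\eta$. Any two of $\tilde x_0,\dots,\tilde x_T$ therefore make an angle of at most $1.5<\pi/2$. It follows that $\vartheta_t^\top\tilde x_t=\eta\sum_{\tau<t}\tilde x_\tau^\top\tilde x_t\ge0$. Since $\vartheta_{t+1}=\vartheta_t+\eta\tilde x_t$, the norm increases strictly. ∎

We work on the event (5), which holds w.h.p. for every $q$. The number of steps is fixed.

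**The case $q>0$.** Induction in (1) gives $b_r(t)=\vartheta_t+o(1)$ uniformly in $r$. Thus, uniformly for unit $x$,

$$\sigma'(\nu s_rb_r(t)^\top x)=1+\kappa\nu s_r\vartheta_t^\top x+o(\nu).$$

Substituting back into (1),

$$b_r(t)=b_r(0)+c_t+\kappa\nu s_r\xi_t+o(\nu),$$

where $c_t=\frac\eta n\sum_{\tau<t}\sum_ie_i(\tau)x_i=\vartheta_t+o(1)$ does not depend on $r$. With $v(x)=\xi_t+(\vartheta_t^\top x)\vartheta_t$, we get $p_r=b_r(0)+c_t+\kappa\nu s_rv+o(\nu)$. By (5),

$$\bar p=\vartheta_t+o(1),\qquad \Sigma=\epsilon^2I+\kappa^2\nu^2vv^\top+o(\epsilon^2+\nu^2).$$

For $t\ge1$, $\|\bar p\|$ is bounded away from zero. Perturbation of a simple eigenvalue gives

$$\|\bar p\bar p^\top+\Sigma\|=\|\bar p\|^2+\frac{\bar p^\top\Sigma\bar p}{\|\bar p\|^2}+O(\|\Sigma\|^2).$$

Inserting this in (2) proves (3). In particular $\varrho(1)\to1$, whereas $\varrho(0)\to0$ by (5) and (7).

If $q<1/2$, the first term of (3) dominates, and Lemma C.1 gives (i). In the linear model, $\Sigma$ is exactly the covariance of $b(0)$. The error in (3) is then $o(\epsilon^2)$, so (i) holds for every $q>0$.

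If $q>1/2$ and $P_x$ is uniform, then

$$m(1-\varrho(t)^2)\to\kappa^2\Big[\frac{(\vartheta_t^\top\xi_t)^2}{\|\vartheta_t\|^4}+\frac{\|\vartheta_t\|^2}d\Big].$$

Since $\xi_1=0$, Lemma C.1 shows that this limit is strictly larger for $2\le t\le T$ than for $t=1$. This proves (ii).

**The case $-1/2<q\le0$.** Average over $a$ with $W(0)$ fixed. Both $f_0(x_i)^2$ and $\mathfrak S(f_0)^2$ have mean at most $dM^2\|W(0)\|^2/m$. So both are $o(1)$ w.h.p.

By (5) and (6), $\nu U_T=o(1)$, so all slopes are $1+o(1)$. Induction in (1), with the mean value theorem applied to $f_t-f_0$, gives

$$b_r(t)=b_r(0)+\vartheta_t+o(1),\qquad f_t(x_i)=\vartheta_t^\top x_i+o(1).$$

Each slope has changed by $O(\nu)$ since initialization. Hence $\nabla f_t-\nabla f_0=\vartheta_t+o(1)+O(\nu U_0)$, and $\mathfrak S(f_t)=\|\vartheta_t\|+o(1)$. Also, by (5),

$$\|DW\|^2=(1+o(1))\|\langle bb^\top\rangle\|=(1+o(1))(\epsilon^2+\|\vartheta_t\|^2).$$

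This proves (4). By Lemma C.1, the limits of $\epsilon\varrho(t)$ increase strictly with $t$, which completes (i). ∎

## D The Proof of Proposition 5.7

**(i)** Use the notation of Appendix A. We have $U_0=o(1)$ and $\Gamma_t\ge\Gamma_1=\eta/2+o(1)$. All slopes lie in $[\alpha,1]$. By (1), for all $r$ and all $t\ge1$,

$$u^\top b_r(t)\ge\alpha\gamma\Gamma_t/2,\qquad \|b_r(t)\|\le2\Gamma_t .$$

So $u^\top\bar p\ge\alpha^2\gamma\Gamma_t/2$ and $\|\langle pp^\top\rangle\|\le4\Gamma_t^2$. Now apply (2).

**(ii)** Let $v=x_1+x_2$, a unit vector. Initially a neuron is active on both inputs, only $x_1$, only $x_2$, or neither, with probabilities $\frac16,\frac13,\frac13,\frac16$. These events are independent of $s_r$. Neurons of the last type never move or contribute.

Measure $b_r$ in units of $\eta/4$ and omit $o(1)$ terms. After one step, the first three types have $b_r=v,x_1,x_2$. The neurons now active on $x_1$ are

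$$(s_r,b_r)=(1,v),\ (1,x_1),\ (-1,x_2),$$

in proportions $\frac1{12},\frac16,\frac16$. Thus at $x_1$,

$$\bar p=\frac v4,\qquad \langle pp^\top\rangle=\frac{vv^\top}{12}+\frac{x_1x_1^\top+x_2x_2^\top}6 .$$

The matrix has eigenvalues $1/6$ and $1/4$. The input $x_2$ is symmetric, so $\varrho(1)^2\to1/4$.

Both outputs tend to $\eta/32$. The second update therefore has relative size $k=2g(\eta/32)\in(0.9,1)$. Neurons with $s_r=1$ are multiplied by $1+k$. Those with $s_r=-1$ end at $v$, $x_1+kx_2$ or $x_2+kx_1$, and are inactive on both inputs. Hence at $x_1$,

$$\bar p=\frac{1+k}{12}(v+2x_1),\qquad \langle pp^\top\rangle=\frac{(1+k)^2}{12}(vv^\top+2x_1x_1^\top).$$

Finally, $\|v+2x_1\|^2=7$ and $\|vv^\top+2x_1x_1^\top\|=(3+\sqrt3)/2$, which gives the second limit. ∎

## E The Proof of Theorem 5.8

Put $R=\max_\ell\|W_\ell\|$ and $\psi(z)=\max\{z,\alpha z\}$. An $m\times m'$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt{m'}+s$ with probability at least $1-2e^{-s^2/2}$ [18, Corollary 5.35]. Thus $R(0)\le3\epsilon$ w.h.p. Averaging over $a$ then shows that $f_0(x_i)$ and $\Delta(0)$ are $o(\epsilon^L)$ w.h.p.

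**Lemma E.1** (Chain Rule and Approximate Homogeneity). *Along a gradient flow, $\dot\Delta=\|\dot\Theta\|_F^2$ almost everywhere. If $R\le1$ and $\|x\|=1$, then for any choice of slopes at zero,*

$$\langle\nabla_{W_\ell}f(x),W_\ell\rangle_F=f(x)+O(R^{L+1}),\qquad J_{h_k}(x)x=h_k(x)+O(R^{k+1}). \tag{12}$$

*Proof.* Each pre-activation is locally absolutely continuous in time, so its derivative vanishes almost everywhere on its zero set. The chain rule therefore holds almost everywhere for all choices of slopes, and hence for their convex combinations. Apply it with the generalized gradient $-\dot\Theta$.

Next, $|z\sigma'(z)-\sigma(z)|\le\beta z^2/2$, so $D_jz_j=h_j+O(R^{2j})$. The two left sides of (12) are $a^\top D_LW_L\cdots D_\ell z_\ell$ and $D_kW_k\cdots D_1z_1$. Replace $D_jz_j$ by $h_j$ successively. ∎

**Lemma E.2** (Gradient near Initialization). *There are $\omega,c_1>0$ such that, w.h.p., every generalized gradient in the ball $\|\Theta-\Theta(0)\|_F\le\omega\epsilon$ has norm at least $c_1\epsilon^{L-1}$.*

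*Proof.* Let $K_0$ be the Gram matrix of the inputs, and let $K_\ell(i,j)=\mathbb E\,\psi(Z_i)\psi(Z_j)$ with $Z\sim N(0,K_{\ell-1})$. Given the previous layers, the neurons of layer $\ell$ have independent Gaussian pre-activations. The contribution of $\chi$ to $h_\ell$ is $O(\epsilon^{2\ell})$. Chebyshev's inequality and induction give, at initialization,

$$\epsilon^{-2\ell}h_\ell(x_i)^\top h_\ell(x_j)\to K_\ell(i,j)\quad\text{in probability},\qquad K_\ell(i,i)\ge2^{-\ell}. \tag{13}$$

Row $r$ of $-\nabla_{W_L}\mathcal L$ is

$$\frac{a_r}n\sum_ie_i\,\sigma'(z_{L,r}(x_i))\,h_{L-1}(x_i)^\top. \tag{14}$$

Choose vectors $v_i$ with Gram matrix $K_{L-1}$, and let $w$ be standard Gaussian. The same argument gives

$$\epsilon^{2-2L}\|\nabla_{W_L}\mathcal L\|_F^2\to Q:=\mathbb E_w\Big\|\frac1{2n}\sum_iy_i\psi'(w^\top v_i)v_i\Big\|^2 .$$

If $\alpha=1$, then $Q=\|\mu\|^2/4>0$.

If $\alpha<1$, the $v_i$ are pairwise non-parallel, by induction on the layer. Indeed, for a nondegenerate Gaussian pair, $\psi(Z_i)$ and $\psi(Z_j)$ are not proportional on the positive quadrant. We can therefore cross $v_1^\perp$ at a point on no other $v_j^\perp$. The sum defining $Q$ jumps there by a nonzero multiple of $v_1$. It is thus nonzero on an open set, and $Q>0$.

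Now fix $\omega\le1$ and move within the ball. Each $h_{L-1}(x_i)$ changes by at most $C\omega\epsilon^{L-1}$, and each $z_L(x_i)$ by at most $C\omega\epsilon^L$. W.h.p. at most $C\sqrt\omega\,m$ coordinates of $z_L(x_i)$ start within $\epsilon^L\sqrt{\omega/m}$ of zero. At most $C\omega m$ coordinates can move by that much. All other coordinates keep their strict sign, and their slopes change by $o(1)$. The residuals are $y_i/2+o(1)$ throughout the ball.

By (14), the gradient block changes by at most $(C\omega^{1/4}+o(1))\epsilon^{L-1}$ in Frobenius norm. This holds for every choice of slopes, and so for convex combinations. Choose $\omega$ with $C\omega^{1/4}<\sqrt Q/2$. ∎

Since $\|\Theta(0)\|_F$ is of order $\epsilon\sqrt m$ when $L\ge2$, the usual normalization by the parameter norm would lose powers of the width. We use instead

$$N(t)=3\sqrt{nL}\,\epsilon+\int_0^t\|\dot\Theta\|_F\,d\tau\ \ge R(t).$$

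**Lemma E.3** (A Monotone Quantity). *There is $C_1$, independent of $m$, such that while $N\le1$,*

$$N\dot N\ge L\Delta-C_1N^{L+1}\quad\text{almost everywhere}, \tag{15}$$

*and $\Delta/N^L+C_1N$ is nondecreasing.*

*Proof.* The rows of $\dot W_\ell$ lie in the span of the $n$ vectors $h_{\ell-1}(x_i)$. Its nuclear norm is therefore at most $\sqrt n\|\dot W_\ell\|_F$. Hence

$$\langle\dot\Theta,\Theta\rangle_F\le\|\dot\Theta\|_F\|\Theta-\Theta(0)\|_F+3\epsilon\sqrt n\sum_\ell\|\dot W_\ell\|_F\le N\dot N.$$

Since $f(x_i)=O(N^L)$, both $\frac1n\sum_ie_if(x_i)$ and $\Delta$ equal $\frac1{2n}\sum_iy_if(x_i)+O(N^{2L})$. So (12) gives $\langle\dot\Theta,\Theta\rangle_F=L\Delta+O(N^{L+1})$, which proves (15). Finally $\dot\Delta=\dot N^2$, so

$$\frac d{dt}\frac\Delta{N^L}=\frac{\dot N}{N^{L+1}}(N\dot N-L\Delta)\ge-C_1\dot N.\qquad∎$$

**The times $t_0$ and $t_1$.** Let $t_0$ be the first time the path length reaches $\omega\epsilon$. By Lemma E.2,

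$$t_0\le\omega\epsilon^{2-L}/c_1,\qquad \Delta(t_0)\ge(c_1\omega-o(1))\epsilon^L\ge2c_2N(t_0)^L$$

for some $c_2>0$. Enlarge $C_1$ so that it also bounds the constants in (12). Let $t_1$ be the first time $N$ reaches $\min\{1,c_2/(2C_1)\}$. By Lemma E.3, on $[t_0,t_1]$,

$$\Delta\ge c_2N^L,\qquad \dot N\ge\tfrac12c_2N^{L-1}. \tag{16}$$

Thus $t_1<\infty$ and $\Delta(t_1)\ge c$. Convexity of the logistic loss gives

$$2\Delta\le\max_i|f(x_i)|\le(MR)^L. \tag{17}$$

It follows that $\Delta(t_0)\le C\epsilon^L$, and that $R\asymp N\asymp\Delta^{1/L}$ on $[t_0,t_1]$.

**Proof of (i).** At initialization,

$$\mathbb E_a\,\mathfrak S(f)^2=\mathbb E_x\|J_{h_L}\|_F^2/m\le d(3M\epsilon)^{2L}/m.$$

By Markov's inequality, it suffices to show that the denominator of $\varrho_k$ is at least $c\epsilon^L$ w.h.p.

Fix a unit $x$. By (12) and the argument for (13), $\|J_{h_k}(x)\|\ge c\epsilon^k$ w.h.p. Also w.h.p., the set $I_\ell$ of positive coordinates of $z_\ell(x)$ has size at least $m/3$ in every layer. The slopes on $I_\ell$ are at least $1/2$.

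Define $u_L=a$ and $u_{\ell-1}=W_\ell^\top D_\ell u_\ell$, so that $J_{\phi_k}=u_k^\top$. We have $\|D_Lu_L\|\ge c$. For $\ell\ge2$, condition on $a$, all pre-activations at $x$, and the matrices after $W_\ell$. This determines $D_\ell u_\ell$ and leaves the restriction of $W_\ell$ to $h_{\ell-1}^\perp$ with its original Gaussian law.

Project $u_{\ell-1}$ onto the vectors supported on $I_{\ell-1}$ and orthogonal to $h_{\ell-1}$. The result is an isotropic Gaussian in dimension at least $m/3-1$, with coordinate variance $\epsilon^2\|D_\ell u_\ell\|^2/m$. Hence w.h.p.

$$\|D_{\ell-1}u_{\ell-1}\|\ge\tfrac14\epsilon\|D_\ell u_\ell\|.$$

Iterating gives $\|u_k\|\ge c\epsilon^{L-k}$.

By rotation invariance, the failure probabilities do not depend on $x$. By Fubini's theorem and Markov's inequality, w.h.p. both Jacobian bounds hold on a set of $P_x$-measure at least $1/2$. ∎

**Proof of (ii).** By (16) and (17), some $i$ has $|f(x_i)|\ge2c_2N^L$. The function $f$ is $(MN)^L$-Lipschitz. Thus $|f|\ge c_2N^L$ on the ball $B_i$ of radius $c_2/M^L$ about $x_i$. For unit $x\in B_i$, (12) gives

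$$\|\nabla f(x)\|\ge|f(x)|-C_1N^{L+1}\ge c_2N^L/2.$$

The denominator of $\varrho_k$ is at most $(MN)^L$. Therefore

$$\varrho_k\ge\frac{c_2}{2M^L}\min_iP_x(B_i)^{1/2}.$$

This is a positive constant, because each $x_i$ lies in the support of $P_x$. ∎

**Proof of (iii).** For smooth $\sigma$ and $t\le t_1$, we have $D_\ell=I+O(N)$ and $h_\ell=W_\ell\cdots W_1x+O(N^{\ell+1})$. With $\tilde x=\frac1n\sum_ie_ix_i$, it follows that

$$\dot W_\ell=W_{\ell+1}^\top\cdots W_L^\top a\,\tilde x^\top W_1^\top\cdots W_{\ell-1}^\top+O(N^L).$$

Let $P=I-aa^\top$. The leading terms cancel in both of the following:

$$\frac d{dt}\big(W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top\big)=O(N^{L+1}),\qquad P\dot W_L=O(N^L).$$

By Lemma E.2 and (16), $\dot N\ge cN^{L-1}$ on all of $[0,t_1]$. Integrate, and put $E=\epsilon^2+N^3$. Then

$$\|W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top\|\le CE,\qquad \|PW_L\|^2\le C(\epsilon+N^2)^2\le C'E. \tag{18}$$

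The first bound gives $\|W_L\|^2\ge R^2-CE$. The second then gives $\|W_L^\top a\|^2\ge R^2-CE$, after enlarging $C$.

Let $\Pi_\ell=W_\ell\cdots W_1$. Replace $W_\ell W_\ell^\top$ by $W_{\ell+1}^\top W_{\ell+1}$ using (18). Induction on $\ell$ yields

$$\Pi_\ell\Pi_\ell^\top=(W_\ell W_\ell^\top)^\ell+O(ER^{2\ell-2}).$$

By Jensen's inequality for the spectral measure of $W_LW_L^\top$ at $a$,

$$\|a^\top\Pi_L\|^2\ge\|W_L^\top a\|^{2L}-CER^{2L-2}\ge R^{2L}(1-C'E/R^2).$$

For every unit $x$, we have $\nabla f(x)^\top=a^\top\Pi_L+O(NR^L)$ and $\|J_{\phi_k}\|\|J_{h_k}\|\le(1+CN)R^L$. Since $R\asymp N\asymp\Delta^{1/L}$ on $[t_0,t_1]$,

$$\varrho_k\ge1-C\Big(\frac{\epsilon^2}{N^2}+N\Big)\ge1-C'\big(\epsilon^2\Delta^{-2/L}+\Delta^{1/L}\big).$$

For large $m$, the value $\epsilon^{2L/3}$ lies between $\Delta(t_0)$ and $\Delta(t_1)$, so it is attained on this interval. ∎
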